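# THE LEAST NUMBER OF HALF-SPACES IN A DISTANCE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two points of a distance space define a half-space, which consists of the points nearer to the first than to the second. The number of distinct half-spaces, known as the pseudo-rank, has been bounded from above in order to obtain error bounds for learning. In this paper we ask how small it can be. We determine exactly the least pseudo-rank of a metric space with $N$ points, which is $2\log_2N+O(1)$. If at most $t$ distinct distances occur from each point, the least value has order $N/t+\log N$. For general distance spaces with $N$ distinguishable points we find the exact least number of non-empty half-spaces, which has order $N^{1/\log_2t}$ for fixed $t$. This extends the Marica–Schönheim inequality, in sharp form, from sets to vectors over any finite ordered alphabet. We also bound the pseudo-rank at a positive width from below in terms of the packing number. Finally, we determine up to a constant factor how large the pseudo-rank of a metric space can become at a positive width, given its value at width zero.

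keywords: distance and metric spaces, half-spaces, pseudo-rank, width, Marica–Schönheim inequality, separating systems

## 1. Introduction

In [6], Anthony and Ratsaby obtained error bounds for learning half-spaces on a finite distance space. Their complexity term is an upper bound on the logarithm of the *pseudo-rank*, the number of distinct sets of the form $\{x: d(x,q)-d(x,p)>\gamma\}$, where $\gamma$ is a width parameter. Covering numbers do not appear in these bounds.

In the current paper we look at the pseudo-rank from the other side. How few half-spaces can a space with $N$ points have? In particular, can there be far fewer half-spaces than there are balls in a cover of the space?

The answer depends strongly on the kind of space. It is logarithmic in $N$ for metric spaces, but linear for metric spaces with a bounded number of distances. For general distance spaces with a bounded number of distances it is a power of $N$. We obtain the exact answer in the first and third cases, and the answer up to an absolute constant factor in the second.

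We have not found these questions in the literature, but two classical results bear on them. Katona asked for the smallest family of subsets of an $N$-set in which every two points lie in two disjoint members. Yao [20] and Cai [8] showed that its size is $3\log_3N+O(1)$, or about $1.89\log_2N$. The half-spaces of a metric space form such a family. We show that for them the correct coefficient is $2$.

The second result is the inequality of Marica and Schönheim [15], which says that $N$ distinct sets have at least $N$ distinct differences $A\setminus B$. This answers our question when the distance takes two values. The extensions in [2, 3, 10] also concern sets. For integer vectors, the quantity that has been studied is the number of positive parts $(a-b)^+$; see [13] and, recently, [18, Appendix A]. Half-spaces correspond to the *supports* of these positive parts, and we determine their least number for every alphabet size.

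Other related work includes lower bounds on the number of *lines* in a metric space [1, 9], and a study of which margins make learning possible in every metric space [7].

Our proofs use linear algebra and elementary combinatorics. They are self-contained, except that one example uses a construction of Shigeta and Amano [19]. The results are collected in Theorems 15 and 16.

## 2. Setup

2.1. **Half-spaces and pseudo-rank.** As in [6], a *distance space* is a finite set $\mathcal X=\{x_1,\dots,x_N\}$ with an arbitrary function $d:\mathcal X\times\mathcal X\to\mathbb R$. For a width $\gamma\ge0$ and prototypes $p,q\in\mathcal X$, let

$$W_\gamma(p,q):=\{x\in\mathcal X: d(x,q)-d(x,p)>\gamma\}.$$

Define

$$\mathcal W_\gamma:=\{W_\gamma(p,q):p,q\in\mathcal X\},\qquad h_\gamma=h_\gamma(\mathcal X):=|\mathcal W_\gamma|-1. \tag{2.1}$$

Since $W_\gamma(p,p)=\emptyset$, the number $h_\gamma$ counts the non-empty half-spaces of width $\gamma$.

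The pseudo-rank $\rho(F_\gamma)$ of [6] is the number of distinct sets $W_\gamma(p,q)$ with $p\ne q$, so it equals $h_\gamma$ or $h_\gamma+1$. In a metric space $p\in W_0(p,q)$ whenever $p\neq q$, and hence $\rho(F_0)=h_0$. Scaling $d$ and $\gamma$ together changes none of these sets, so we normalize the diameter only where we say so.

2.2. **Distances and packing numbers.** For $t\ge2$, we say that $\mathcal X$ is *$t$-valued* if, for each $x$, the function $p\mapsto d(x,p)$ takes at most $t$ values. In a metric space one of these values is $0$.

A set $P\subseteq\mathcal X$ is *$\gamma$-separated* if

$$\max_{x\in\mathcal X}|d(x,p)-d(x,q)|>\gamma\quad\text{for all distinct }p,q\in P. \tag{2.2}$$

The *packing number* $\mathcal P(\gamma)$ is the largest size of such a set. Thus $\mathcal P(0)$ is the number of prototypes that the distance can tell apart. In a metric space the maximum in (2.2) equals $d(p,q)$. There $\mathcal P(0)=N$, and $\mathcal P(\gamma)$ is the usual packing number, which is at least the number of closed $\gamma$-balls needed to cover $\mathcal X$.

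## 3. Representing half-spaces using matrices

3.1. **Comparison matrices.** Fix $\gamma\ge0$. Define matrices, with rows and columns indexed by $\mathcal X$, by

$$M_x(p,q):=\mathbb I\{x\in W_\gamma(p,q)\}\quad(x\in\mathcal X),\qquad Z(p,q):=\mathbb I\{W_\gamma(p,q)=\emptyset\}.$$

**Claim 1.** If $\mathcal X$ is $t$-valued, then every $M_x$ has rank at most $t-1$.

*Proof.* Column $q$ is the indicator of $\{p:d(x,p)<d(x,q)-\gamma\}$. It depends only on the value $d(x,q)$, and it is zero when this value is least. □

We will bound the rank of $Z$ by expanding it in entrywise products of the $M_x$, much as in Delsarte's bound for codes with few distances [11]. A family of sets is *down-closed* if it contains all subsets of its members. The next lemma is the familiar construction of standard monomials (see, for example, [5]).

**Lemma 2.** *For $S\subseteq\mathcal X$ define $\chi_S:\mathcal W_\gamma\to\mathbb R$ by $\chi_S(H)=\mathbb I\{S\subseteq H\}$. There is a down-closed family $\mathcal D$ of size $h_\gamma+1$ such that $\{\chi_S:S\in\mathcal D\}$ is a basis for the real functions on $\mathcal W_\gamma$.*

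*Proof.* When $\mathcal W_\gamma$ is ordered by size, the matrix $(\chi_S(H))_{S,H\in\mathcal W_\gamma}$ is triangular with unit diagonal. So the $\chi_S$ span all functions. Let $v(S):=\sum_{x_i\in S}2^i$. Let $\mathcal D$ consist of those $S$ for which $\chi_S$ is not in the span of the $\chi_T$ with $v(T)<v(S)$. This gives a basis.

Suppose that $S\notin\mathcal D$ and $x\notin S$. Multiplying a relation $\chi_S=\sum_{v(T)<v(S)}c_T\chi_T$ by $\chi_{\{x\}}$ gives

$$\chi_{S\cup\{x\}}=\sum_{v(T)<v(S)}c_T\chi_{T\cup\{x\}}.$$

Here $v(T\cup\{x\})<v(S\cup\{x\})$, so $S\cup\{x\}\notin\mathcal D$. Hence $\mathcal D$ is down-closed. □

3.2. **The function $\Phi_s$.** Let $\operatorname{wt}(j)$ be the number of ones in the binary expansion of $j$. For integers $s\ge1$ and $k\ge0$, define

$$\Phi_s(k):=\sum_{j=0}^{k-1}s^{\operatorname{wt}(j)}. \tag{3.1}$$

For instance, $\Phi_1(k)=k$ and $\Phi_s(2^n)=(s+1)^n$. Separating even and odd $j$ gives

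$$\Phi_s(k)=\Phi_s(\lceil k/2\rceil)+s\,\Phi_s(\lfloor k/2\rfloor). \tag{3.2}$$

The first inequality below is a classical extremal property of the binary order (see [4]). We include a proof for completeness.

**Lemma 3.** *If $\mathcal D$ is a down-closed family of $k\ge1$ sets, then*

$$\sum_{S\in\mathcal D}s^{|S|}\le\Phi_s(k)\le k^{\log_2(s+1)}.$$

*Proof.* Write $\Phi=\Phi_s$. We first show, by induction on $a+b$, that

$$\Phi(a)+s\Phi(b)\le\Phi(a+b)\qquad(a\ge b\ge0). \tag{3.3}$$

This is trivial for $b=0$, and it is (3.2) for $a=b$. Let $a>b\ge1$. By (3.2), the left side equals

$$\big[\Phi(\lceil a/2\rceil)+s\Phi(\lceil b/2\rceil)\big]+s\big[\Phi(\lfloor a/2\rfloor)+s\Phi(\lfloor b/2\rfloor)\big].$$

If at most one of $a,b$ is odd, apply the induction hypothesis to each bracket and then use (3.2). If both are odd, first exchange $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$. This does not decrease the expression, because $s^2\ge s$. Since $\lfloor a/2\rfloor\ge\lceil b/2\rceil$, the induction hypothesis now bounds each bracket by $\Phi((a+b)/2)$, and (3.2) again gives (3.3).

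Both inequalities of the lemma now follow by induction on $k$, the case $k=1$ being clear. For $k\ge2$, choose an element $x$ of some member of $\mathcal D$, and put

$$\mathcal D_0:=\{S\in\mathcal D:x\notin S\},\qquad\mathcal D_1:=\{S\setminus\{x\}:x\in S\in\mathcal D\}.$$

These families are non-empty and down-closed, and $\mathcal D_1\subseteq\mathcal D_0$. So the sum is at most $\Phi(|\mathcal D_0|)+s\Phi(|\mathcal D_1|)\le\Phi(k)$.

Finally, let $\alpha=\log_2(s+1)\ge1$, $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. By convexity, $(a+b)^\alpha-a^\alpha\ge(2b)^\alpha-b^\alpha=sb^\alpha$. Hence $\Phi(k)\le a^\alpha+sb^\alpha\le k^\alpha$. □

3.3. **Bounds for distance spaces.** We write $\circ$ for the entrywise product, and recall that $\operatorname{rank}(A\circ B)\le\operatorname{rank}(A)\operatorname{rank}(B)$.

**Proposition 4.** *Suppose that, at width $\gamma$, every $M_x$ has rank at most $s$, where $s\ge1$. Then*

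$$\mathcal P(\gamma)\le\Phi_s(h_\gamma+1)^2.$$

*If $\gamma=0$, then $\mathcal P(0)\le\Phi_s(h_0+1)$.*

*Proof.* Expand the function $H\mapsto\mathbb I\{H=\emptyset\}$ in the basis of Lemma 2 and evaluate it at $H=W_\gamma(p,q)$. This gives coefficients $c_S$ such that

$$Z(p,q)=\sum_{S\in\mathcal D}c_S\prod_{x\in S}M_x(p,q)\qquad\text{for all }p,q.$$

By Lemma 3,

$$\operatorname{rank}(Z)\le\sum_{S\in\mathcal D}s^{|S|}\le\Phi_s(h_\gamma+1). \tag{3.4}$$

Let $P$ be $\gamma$-separated, and let $Z_P$ be the restriction of $Z$ to $P\times P$. Its diagonal entries are $1$. For distinct $p,q\in P$, at least one of $W_\gamma(p,q)$ and $W_\gamma(q,p)$ is non-empty. So $Z_P\circ Z_P^T$ is the identity matrix, and $|P|\le\operatorname{rank}(Z)^2$. (This step is the fooling-set argument of [12].)

Now let $\gamma=0$. Then $Z(p,q)=1$ means that $d(x,p)\ge d(x,q)$ for all $x$. For distinct $p,q\in P$, this forces $\sum_xd(x,p)>\sum_xd(x,q)$. Ordering $P$ by these sums makes $Z_P$ triangular, so $|P|\le\operatorname{rank}(Z)$. □

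3.4. **A bound for metric spaces.** In a metric space every point is its own unique nearest prototype. This allows us to dispense with products, and the bound becomes linear.

**Proposition 5.** *Let $\mathcal X$ be a $t$-valued metric space and let $0\le\gamma<\operatorname{diam}(\mathcal X)$. Then $\mathcal P(\gamma)\le(t-1)h_\gamma$.*

*Proof.* Let $P$ be a largest $\gamma$-separated set, so that $|P|\ge2$. Restrict all matrices to $P\times P$.

For non-empty $H\in\mathcal W_\gamma$, let $K_H(p,q):=\mathbb I\{W_\gamma(p,q)=H\}$. Then $M_x=\sum_{H\ni x}K_H$, so the matrices $M_x$ span a space of dimension at most $h_\gamma$. Choose a basis of this space from among them. Let $U\subseteq\mathbb R^P$ be the sum of the column spaces of the basis matrices. By Claim 1, $\dim U\le(t-1)h_\gamma$. Moreover, $U$ contains every column of every $M_x$.

Given $x\in P$, let $q$ be a point of $P\setminus\{x\}$ nearest to $x$. Since $d(x,q)>\gamma$,

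$$\{p\in P:d(x,p)<d(x,q)-\gamma\}=\{x\}.$$

So column $q$ of $M_x$ is the unit vector at $x$. It follows that $U=\mathbb R^P$. □

## 4. Bounding the size of a metric space

In this section there is no restriction on the number of distances. Until Section 4.3 the width is zero, we write $W$ for $W_0$, and all half-spaces have distinct prototypes.

4.1. **Opposite half-spaces.** Let $\mathcal X$ be a metric space. We call $W(p,q)$ and $W(q,p)$ *opposite*. They are disjoint, and they contain $p$ and $q$ respectively. Because of ties, a half-space may have several opposites. Let $G$ be the graph whose vertices are the half-spaces, with opposite half-spaces adjacent. It has no loops and no isolated vertices.

A subset $Y\subseteq\mathcal X$ *uses* a half-space $H$ if $H=W(p,q)$ for some distinct $p,q\in Y$. The half-spaces of the subspace $Y$ are the sets $H\cap Y$ with $H$ used by $Y$. The following is immediate.

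**Claim 6.** The set $Y$ does not use $H$ if $Y\subseteq H$, or if $Y\cap H=\emptyset$, or if $Y$ uses no opposite of $H$.

Define

$$g(0)=g(1)=1,\quad g(2)=2,\quad g(3)=3,\quad g(k)=2g(k-2)\ \ (k\ge4).$$

Thus $g$ is non-decreasing, with values $1,1,2,3,4,6,8,12,16,\dots$. For $n\ge1$ we have $g(2n)=2^n$ and $g(2n+1)=3\cdot2^{n-1}$.

**Claim 7.** The following inequalities hold:

$$j\,g(k-j)\le g(k)\qquad(2\le j\le k,\ j\ne3), \tag{4.1}$$

$$2g(k-3)+g(k-4)\le g(k)\qquad(k\ge4), \tag{4.2}$$

$$2g(k-3)+2^{\lfloor(k-3)/2\rfloor}\le g(k)\qquad(k\ge3). \tag{4.3}$$

*Proof.* For $k\le8$, the listed values give (4.2), (4.3) and the cases $j=2,5$ of (4.1). For $k\ge9$, each of these is twice the corresponding inequality for $k-2$. If $j=4$ or $j\ge6$, then $j\le2(j-2)$, so the case $j=2$ gives $j\,g(k-j)\le(j-2)\,g(k-j+2)$. Now use induction on $j$. □

4.2. **The exact bound.** We begin by branching at a vertex of least degree, as in the usual proof of the Moon–Moser bound on maximal independent sets [17]. On its own, this gives only the growth rate $3^{k/3}$ of [8, 20]. As with independent sets [14], the obstacle to the rate $2^{k/2}$ is the presence of triangles. These do occur in $G$, and we handle them by using the fact that ties in distance are transitive.

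**Proposition 8.** *A metric space with $h_0=k$ has at most $g(k)$ points.*

*Proof.* We use induction on $k$. If $k=0$, there is at most one point. Let $k\ge1$. By the induction hypothesis, a subset that fails to use at least $j\ge1$ of the half-spaces has at most $g(k-j)$ points.

*Step 1: reduction to a triangle.* Let $A$ be a vertex of $G$ of least degree $\delta$, with neighbors $H_1,\dots,H_\delta$. By Claim 6, the set $H_i$ uses neither $H_i$ nor any of its opposites, of which there are at least $\delta$. The set $\mathcal X\setminus\bigcup_iH_i$ uses none of the $H_i$, and so does not use $A$ either. Therefore

$$N\le(\delta+1)\,g(k-\delta-1),$$

and (4.1) completes the proof unless $\delta=2$.

Let $\delta=2$, and call the neighbors $B$ and $C$. Suppose that $C$ has two opposites other than $B$. Then $C\setminus B$ uses neither of these, nor $B$, nor $C$. Splitting $\mathcal X$ into $\mathcal X\setminus(B\cup C)$, $B$ and $C\setminus B$ gives

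$$N\le2g(k-3)+g(k-4)\le g(k). \tag{4.4}$$

The same argument applies with $B$ and $C$ exchanged. Since all degrees are at least $2$, the only remaining case is that $A,B,C$ form a triangle which is a component of $G$. In particular, these three sets are pairwise disjoint. We call the other $k-3$ half-spaces *outer*.

*Step 2: the outer half-spaces.* The set $C$ uses only outer half-spaces. If one of them misses $C$, or two of them have the same intersection with $C$, then $h_0(C)\le k-4$ and (4.4) holds again. By the symmetry between $A$, $B$ and $C$, we may therefore assume the following.

$(*)$ For each $T\in\{A,B,C\}$, the outer half-spaces have distinct, non-empty intersections with $T$.

*Step 3: linked points.* Call distinct points $p,q$ *linked* if $W(p,q)\in\{A,B,C\}$. In that case $W(q,p)$ is a second member of $\{A,B,C\}$. Let $T$ be the third. Every $x\in T$ satisfies $d(x,p)=d(x,q)$, so for every $r\notin\{p,q\}$,

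$$W(p,r)\cap T=W(q,r)\cap T,\qquad W(r,p)\cap T=W(r,q)\cap T. \tag{4.5}$$

Suppose that $r$ is linked to $q$. Then $W(q,r)$ is the member of $\{A,B,C\}$ that contains $q$, so it misses $T$. By (4.5), $W(p,r)$ also misses $T$, and by $(*)$ it is not outer. Hence $r$ is linked to $p$.

Thus being equal or linked is an equivalence relation. A class has at most three points, since linked points lie in different members of $\{A,B,C\}$. Also, (4.5) and $(*)$ give

$$W(r,p)=W(r,q)\quad\text{if $p,q$ are linked and $r$ is outside their class.} \tag{4.6}$$

*Step 4: counting the classes.* A set containing one point from each class uses only outer half-spaces. So there are at most $g(k-3)$ classes.

Each class of size three has exactly one point in $A$. Let $Y$ be the set of these points. We claim that there are no ties in $Y$. Suppose that $x,p,r\in Y$, with $p\ne r$ and $d(x,r)=d(x,p)$. Choose $q$ linked to $p$. Since $x\in A=W(p,q)$,

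$$d(x,r)=d(x,p)<d(x,q).$$

So $x\in W(r,q)$. By (4.6), $x\in W(r,p)$, which is a contradiction.

The half-spaces of $Y$ therefore come in complementary pairs. There are at most $\lfloor(k-3)/2\rfloor$ such pairs, and any two points of $Y$ are separated by one of them. Hence $|Y|\le2^{\lfloor(k-3)/2\rfloor}$. By (4.3),

$$N\le2g(k-3)+|Y|\le g(k).\qquad\square$$

The only property of a metric used in this proof is that $d(x,x)<d(x,y)$ for $y\ne x$.

4.3. **Positive width.** At a fixed positive width, the number of half-spaces cannot be logarithmic in the packing number. The second bound below uses a division into shells, as is done for lines in [9].

**Proposition 9.** *Let $\mathcal X$ be a metric space of diameter $1$, let $0<\gamma<1$, and put $L:=\lceil1/\gamma\rceil-1$. Then*

$$\mathcal P(\gamma)\le(h_\gamma+1)^L\qquad\text{and}\qquad\mathcal P(\gamma)\le1+\sum_{j=1}^Lh_{j\gamma}.$$

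*Proof.* If $d(p',q)>\beta$, then $p'\in W_\beta(p',q)$. If, in addition, $W_\beta(p,q)=W_\beta(p',q)$, it follows that

$$d(p',p)<d(p',q)-\beta. \tag{4.7}$$

Let $P$ be $\gamma$-separated. Take a non-empty $Y\subseteq P$ of diameter at most $D$, where $D>\gamma$, and fix $q\in Y$. Partition $Y\setminus\{q\}$ according to the non-empty set $W_\gamma(p,q)$, and let $\{q\}$ be one more part. There are at most $h_\gamma+1$ parts, and by (4.7) each has diameter at most $D-\gamma$. Starting from $P$ and repeating this $L$ times, we reach parts of diameter at most $1-L\gamma\le\gamma$. These are single points, which proves the first bound.

For the second bound, fix $q\in P$. Every other $p\in P$ satisfies $j\gamma<d(p,q)\le(j+1)\gamma$ for some $1\le j\le L$. By (4.7), the points with a given $j$ have distinct non-empty sets $W_{j\gamma}(p,q)$. □

## 5. Spaces with few half-spaces

5.1. **Distance spaces.** The first example attains the bound of Proposition 4 at width zero.

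**Example 10.** Let $t,k\ge2$ and $n=\lceil\log_2k\rceil$. Let $\mathcal D$ be the family of subsets of $\{1,\dots,n\}$ given by the binary expansions of $0,1,\dots,k-1$. It is down-closed. Let $\mathcal X$ consist of all vectors in $\{0,\dots,t-1\}^n$ whose support lies in $\mathcal D$. Then $N=\Phi_{t-1}(k)\ge n$.

Choose a surjection $\iota:\mathcal X\to\{1,\dots,n\}$ and put $d(x,p):=p_{\iota(x)}$. This space is $t$-valued, and $\mathcal P(0)=N$. We have

$$W_0(p,q)=\iota^{-1}\big(\{i:p_i<q_i\}\big).$$

The set $\{i:p_i<q_i\}$ is contained in the support of $q$, so it belongs to $\mathcal D$. Every member of $\mathcal D$ arises with $p=0$. Hence $h_0+1=k$.

The next example shows that the square in Proposition 4 is needed at positive width.

**Example 11.** Shigeta and Amano [19, Corollary 1] construct $m=N^{1/2+o(1)}$ pairs $(U_i,V_i)$ of disjoint subsets of an $N$-set $\mathcal X$ with the following two properties. Each ordered pair $(p,q)$ lies in at most one of the sets $U_i\times V_i$. For $p\ne q$, at least one of $(p,q)$ and $(q,p)$ lies in such a set.

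For large $N$, choose a surjection $\iota:\mathcal X\to\{1,\dots,m\}$. Let $d(x,p)$ be $0$ if $p\in U_{\iota(x)}$, let it be $2$ if $p\in V_{\iota(x)}$, and let it be $1$ otherwise. Then

$$W_1(p,q)=\iota^{-1}\big(\{i:(p,q)\in U_i\times V_i\}\big).$$

So $h_1\le m$, while $\mathcal P(1)=N$.

5.2. **Metric spaces.** We combine an equilateral space with the XOR metric, which is familiar from [16].

**Example 12.** For $n\ge0$ and $m\ge2$, let $\mathcal X_{n,m}:=\{0,1\}^n\times\{1,\dots,m\}$, with the metric

$$d\big((u,a),(v,b)\big):=\sum_{i=1}^n2^i|u_i-v_i|+\mathbb I\{a\ne b\}.$$

The distances are integers less than $2^{n+1}$.

Let $p=(u,a)$ and $q=(v,b)$ be distinct. If $u\ne v$, let $i$ be the largest index at which they differ. The weight $2^i$ exceeds the sum of all smaller weights, so $W_0(p,q)$ consists of the points whose $i$th bit is $u_i$. If $u=v$, then $W_0(p,q)$ consists of the points whose last coordinate is $a$. Thus $\mathcal X_{n,m}$ is $2^{n+1}$-valued, and

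$$N=2^nm,\qquad h_0=2n+m. \tag{5.1}$$

*Remark* 13. Since the distances are integers, $\mathcal X_{n,m}$ has the same half-spaces and the same packing number at every width $\gamma<1$. Also, $\sqrt d$ is the Euclidean metric on the vertices of the product of a box and a regular simplex, and it has the same half-spaces of width zero as $d$. So (5.1) is attained by a subset of a Euclidean space.

The last example has few half-spaces at width zero and very many at a positive width.

**Example 14.** For $n\geq1$, let $\mathcal X$ be the union of three blocks $X_i:=\{i\}\times\{0,1\}^n$, $i=1,2,3$. Put

$$\xi(u,v):=\sum_{l=1}^n2^{-l}|u_l-v_l|\in[0,1).$$

Take symmetric weights $w_{ii}=0$, $w_{12}=1$, $w_{13}=2$ and $w_{23}=4$. For distinct points define

$$d\big((i,u),(j,v)\big):=7+w_{ij}+\xi(u,v)+2\,\mathbb I\big\{\{i,j\}=\{2,3\},\ u\ne v\big\},$$

and put $d(x,x)=0$. All non-zero distances lie in $[7,14)$, so $d$ is a metric.

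For fixed $x=(i,y)$ and fixed $j$, the distance from $x$ to $(j,u)$ is a strictly increasing function of $\xi(y,u)$. So prototypes in a common block give the $2n$ half-spaces defined by a single bit. From any point, the distances to the three blocks lie in disjoint intervals, ordered as the weights are. So prototypes in different blocks give only $X_2$, $X_3$ and their complements. Hence $h_0=2n+4$.

Now take $p=(1,u)$ and $q=(2,v)$, and consider $d(x,q)-d(x,p)$. It is at least $8$ at $x=p$ and less than $2$ elsewhere on $X_1$. It is negative on $X_2$. It is at most $2$ at $(3,v)$ and greater than $3$ elsewhere on $X_3$. Therefore

$$W_2(p,q)=\{(1,u)\}\cup\big(X_3\setminus\{(3,v)\}\big).$$

This set determines $u$ and $v$, so $h_2\ge4^n=2^{h_0}/16$.

## 6. Main results

6.1. **The main theorems.** We first state the result for general distance spaces. Recall that $h_\gamma$ is the number of non-empty half-spaces of width $\gamma$.

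**Theorem 15.** *Let $\mathcal X$ be a $t$-valued distance space.*

*(a) We have*

$$\mathcal P(0)\le\sum_{j=0}^{h_0}(t-1)^{\operatorname{wt}(j)}\le(h_0+1)^{\log_2t}. \tag{6.1}$$

*For every $t\ge2$ and every $h_0\ge1$, the first inequality is an equality for some space with $\mathcal P(0)=N$.*

*(b) For every $\gamma\ge0$, we have $\mathcal P(\gamma)\le(h_\gamma+1)^{2\log_2t}$. If $d$ takes only three values in all, then $\mathcal P(\gamma)\le(h_\gamma+1)^2$, and this exponent $2$ cannot be reduced.*

*Proof.* Part (a) and the first assertion of (b) follow from Claim 1, Lemma 3, Proposition 4 and Example 10.

Suppose that $d$ takes the values $a<b<c$. If $\gamma<\min\{b-a,c-b\}$, then $\mathcal W_\gamma=\mathcal W_0$, and (a) applies with exponent $\log_23<2$. Otherwise all the non-zero columns of any one $M_x$ are equal, so Proposition 4 applies with $s=1$. Example 11 shows that the exponent is best possible. □

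**Theorem 16.** *Consider metric spaces with $N\ge2$ points.*

*(a) The least possible pseudo-rank $\rho(F_0)$ is exactly*

$$\min\big\{2\lceil\log_2N\rceil,\ 2\lceil\log_2(N/3)\rceil+3\big\}. \tag{6.2}$$

*(b) If $\mathcal X$ is $t$-valued and $0\le\gamma<\operatorname{diam}(\mathcal X)$, then*

$$\rho(F_\gamma)\ge\frac{\mathcal P(\gamma)}{t-1}. \tag{6.3}$$

*For $2\le t\le N$, the least value of $\rho(F_0)$ over $t$-valued metric spaces is $\Theta(N/t+\log N)$, with absolute constants. When $t$ is a power of two, it lies between $N/(t-1)$ and $2N/t+2\log_2t$.*

*(c) If $\operatorname{diam}(\mathcal X)=1$ and $0<\gamma<1$, then, whatever the number of distances,*

$$\rho(F_\gamma)\ge\mathcal P(\gamma)^\gamma-1\qquad\text{and}\qquad\max_{\gamma\le\beta<1}\rho(F_\beta)\ge\gamma\,(\mathcal P(\gamma)-1). \tag{6.4}$$

*(d) For every $\gamma\geq0$, we have $\rho(F_\gamma)\le\frac98\cdot2^{\rho(F_0)}$. There are metric spaces with arbitrarily large $\rho(F_0)$ in which $\rho(F_\gamma)\ge\frac1{16}\cdot2^{\rho(F_0)}$ for some $\gamma$.*

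*Proof.* (a) The number (6.2) is the least $k$ with $g(k)\ge N$. By Proposition 8 it is a lower bound. By (5.1), with $m=2$ or $m=3$ according to the parity of $k$, some metric space has $g(k)$ points and $k$ half-spaces. Passing to a subspace with $N$ points does not increase the number of half-spaces.

(b) Inequality (6.3) follows from Proposition 5. Together with (a), it gives the lower bounds. For the upper bounds, choose $n$ with $2^{n+1}\le t<2^{n+2}$, and put $m=\lceil N/2^n\rceil\ge2$. Any $N$-point subspace of $\mathcal X_{n,m}$ is $t$-valued and has

$$h_0\le2n+m\le4N/t+2\log_2t.$$

When $t=2^{n+1}$, the factor $4$ may be replaced by $2$.

(c) This follows from Proposition 9, since $L<1/\gamma$.

(d) With $k=\rho(F_0)$, Proposition 8 gives $\rho(F_\gamma)\le N^2\le g(k)^2\le\frac98\cdot2^k$. The second assertion is Example 14. □

6.2. **Discussion of the main theorems.** Theorem 15(a) can be stated without reference to distances.

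**Corollary 17.** *Let $\mathcal A\subseteq\{0,\dots,t-1\}^n$ be non-empty, and let $k$ be the number of distinct sets $\{i:a_i>b_i\}$ with $a,b\in\mathcal A$. Then*

$$|\mathcal A|\le\Phi_{t-1}(k)\le k^{\log_2t}.$$

*For every $t$ and $k$, the first bound is attained for a suitable $n$.*

*Proof.* Apply Theorem 15(a) to $\{1,\dots,n\}\times\mathcal A$, with $d((i,a),(j,b)):=b_i$. Here $\mathcal P(0)=|\mathcal A|$ and $h_0+1=k$. The vectors of Example 10 give equality, as does a single vector when $k=1$. □

For $t=2$ this is the Marica–Schönheim inequality. For $t=3$, the largest possible size of $\mathcal A$ for $k=1,2,3,\dots$ is $1,3,5,9,11,15,19,27,\dots$, the number of odd entries in the first $k$ rows of Pascal's triangle.

There is also an arithmetic form. If $N$ distinct positive integers are free of $t$th powers, then the quotients $a/\gcd(a,b)$ have at least $N^{1/\log_2t}$ distinct sets of prime divisors. The exponent is best possible.

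*Remark* 18. By (6.3), a metric space cannot have both few distances and few half-spaces. For example, a connected graph with $N\geq2$ vertices and diameter $D$ has at least $N/D$ half-spaces. A code with $N\geq2$ words of length $n$ has at least $N/n$ half-spaces in the Hamming metric.

*Remark* 19. The complexity term $\mathsf d(\gamma)$ of [6] is constructed to be a non-increasing upper bound on $\log_2\rho(F_\gamma)$. By (6.4), on a metric space of diameter $1$, every such function satisfies

$$\mathsf d(\gamma)\ge\log_2(\mathcal P(\gamma)-1)-\log_2(1/\gamma).$$

So a bound obtained by counting half-spaces always pays the logarithm of the covering number, up to an additive term that depends only on $\gamma$.

For instance, take $\{0,1\}^n$ with the normalized Hamming metric and fix $\gamma<1/2$. The packing number is exponential in $n$, by the Gilbert–Varshamov bound. Hence (6.3) shows that $\log_2\rho(F_\gamma)$ has order $n$, and counting half-spaces cannot give a bound independent of the dimension. This is a limitation of the counting method, and it does not bound the sample complexity from below.

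*Remark* 20. It is observed in [6, Remark 4] that the pseudo-rank may increase locally with $\gamma$. Theorem 16(d) shows that it can rise from $k$ at width zero to order $2^k$, and that in a metric space it can rise no further. In particular, the intermediate inequality $\rho(F_\gamma)\le\rho(F_0)$ in [6, (4.10)] does not hold in general. The proof of [6, Theorem 6] uses only the outer inequality $\rho(F_\gamma)\le N(N-1)$, which is valid.

## 7. Conclusions

We have determined the least number of half-spaces in a metric space of given size, and in a distance space with given numbers of distances and of distinguishable points. For metric spaces with a given number of distances, we have determined it up to a constant factor. We have also shown that the pseudo-rank controls the packing number, although its definition makes no reference to packings.

Three questions remain open. The first is to close the gap of a factor of two in Theorem 16(b). The second is whether the first bound in (6.4) can be improved to $c(\gamma)\mathcal P(\gamma)$. We have obtained a linear bound only when the number of distances is bounded, or when the width may be increased. The third is whether the factor $D$ in Remark 18 is needed: does every connected graph with $N\geq2$ vertices have at least $N$ half-spaces?

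## References

[1] P. Aboulker, X. Chen, G. Huzhang, R. Kapadia and C. Supko. Lines, betweenness and metric spaces. *Discrete & Computational Geometry*, 56:427–448, 2016.

[2] R. Aharoni and R. Holzman. Two and a half remarks on the Marica–Schönheim inequality. *Journal of the London Mathematical Society (2)*, 48:385–395, 1993.

[3] R. Ahlswede and D. E. Daykin. The number of values of combinatorial functions. *Bulletin of the London Mathematical Society*, 11:49–51, 1979.

[4] R. Ahlswede and G. O. H. Katona. Contributions to the geometry of Hamming spaces. *Discrete Mathematics*, 17:1–22, 1977.

[5] R. P. Anstee, L. Rónyai and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.

[6] M. Anthony and J. Ratsaby. Large-width bounds for learning half-spaces on distance spaces. *Discrete Applied Mathematics*, 243:73–89, 2018. (Numbering follows the version of March 8, 2018.)

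[7] Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[8] M.-C. Cai. Solutions to Edmonds' and Katona's problems on families of separating subsets. *Discrete Mathematics*, 47:13–21, 1983.

[9] E. Chiniforooshan and V. Chvátal. A de Bruijn–Erdős theorem and metric spaces. *Discrete Mathematics and Theoretical Computer Science*, 13(1):67–74, 2011.

[10] D. E. Daykin and L. Lovász. The number of values of a Boolean function. *Journal of the London Mathematical Society (2)*, 12:225–230, 1976.

[11] P. Delsarte. Four fundamental parameters of a code and their combinatorial significance. *Information and Control*, 23:407–438, 1973.

[12] M. Dietzfelbinger, J. Hromkovič and G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science*, 168:39–51, 1996.

[13] A. Granville and F. Roesler. The set of differences of a given set. *American Mathematical Monthly*, 106:338–344, 1999.

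[14] M. Hujter and Z. Tuza. The number of maximal independent sets in triangle-free graphs. *SIAM Journal on Discrete Mathematics*, 6:284–288, 1993.

[15] J. Marica and J. Schönheim. Differences of sets and a problem of Graham. *Canadian Mathematical Bulletin*, 12:635–637, 1969.

[16] P. Maymounkov and D. Mazières. Kademlia: a peer-to-peer information system based on the XOR metric. In *Peer-to-Peer Systems*, LNCS 2429, 53–65. Springer, 2002.

[17] J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3:23–28, 1965.

[18] J. Schmitt, T. Gehrunger, J. Dekoninck, G. Bérczi, U. Kreitner, L. Price and D. Holmes. ProofCouncil: an LLM agent for solving open mathematical problems. arXiv:2607.09474, 2026.

[19] M. Shigeta and K. Amano. Ordered biclique partitions and communication complexity problems. *Discrete Applied Mathematics*, 184:248–252, 2015. (Numbering follows arXiv:1311.6192.)

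[20] A. C.-C. Yao. On a problem of Katona on minimal separating systems. *Discrete Mathematics*, 15:193–199, 1976.
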